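# Similarity Preserving Encoding of Trees in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine whether recursive networks of fixed size can reflect the similarity of symbolic trees in the distance of their codes. We show that they can do so exactly: for every threshold θ there are two folding networks whose codes have Euclidean distance below 1 if and only if the tree edit distance is at most θ. The weights depend on the maximum height of the trees, but the dimension and the number of neurons do not. In particular, bounded tree edit distance has constant sign-rank for every finite alphabet and fan-out. The result fails for linear recurrences which read the tree as a word, for a single shared encoder, and for a fixed margin.

## 1. Introduction

The RAAM [13], holographic reduced representations [12], and folding networks [10] represent terms and formulas by vectors of fixed dimension. One purpose of such codes is to be used *holistically*, that is, without unpacking them [3]. Hammer [6] showed that little else can be hoped for. A network of fixed size encodes all trees of height $T$ injectively, whereas recursive decoding with standard activation functions takes $2^{\Omega(T)}$ neurons.

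Injectivity says nothing about what can be read from a code. Retrieval and comparison require that similar trees can be recognized from their codes. This question is raised in [6], where a topological obstruction is found for real valued labels. The symbolic case is left open. We answer it for the standard measure of similarity, the tree edit distance [14].

The closest earlier result is due to Göös, Harms, Imbach, and Sokolov [5]. They proved, contrary to several conjectures, that a threshold on the Hamming distance is the sign of an inner product in a dimension independent of the word length. Their construction compares fixed coordinates. Sketches for the edit distance of words [2,9] allow insertions and deletions, but they are randomized and their size grows with the length. Algorithms for bounded tree edit distance [4,8] inspect the trees themselves. To our knowledge, no bound independent of the size of the trees has been available for the sign-rank of tree edit distance.

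Trees pose a difficulty which words do not: editing a node changes two distant brackets, and a comparison of the bracket words may reveal only one of them. We overcome this by annotating nodes with finite descriptions of their siblings. The central facts are that a few edits change only a few annotations, and that the annotations along a few paths determine the distance. We borrow greedy alignment from [11], the idea of enriching bracket words from [1], the replacement of synchronized subtrees from [4], and the passage from polynomials to inner products from [5].

After the definitions we prove the encoding theorem. We then show that three natural simplifications of it are impossible.

## 2. Definition of the dynamics and the distance

Fix a finite set $\Sigma\subset\mathbb R$ and a fan-out $k$. Let $\Sigma_k^*$ be the set of ordered trees with labels in $\Sigma$ and at most $k$ children per node. Missing children are represented by the empty tree $\perp$.

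**Definition 1** *A map $\mathrm{enc}:\Sigma\times(\mathbb R^m)^k\to\mathbb R^m$ and an initial context $y\in\mathbb R^m$ define the* **encoding** *$\mathcal E:\Sigma_k^*\to\mathbb R^m$ by*
$$\mathcal E(\perp)=y,\qquad \mathcal E(a(t_1,\dots,t_k))=\mathrm{enc}(a,\mathcal E(t_1),\dots,\mathcal E(t_k)).$$

We speak of a *folding network* if enc is a feedforward network with linear outputs. As in [6], its activation function $\sigma$ may be any function which is twice continuously differentiable near a point $x_0$ with $\sigma''(x_0)\ne0$.

A *forest* is a sequence of trees, with no restriction on the fan-out. We identify it with its bracket word, in which every node contributes an opening and a closing bracket carrying its label. A *context* $C$ is a tree in which one leaf is a hole $\square$. Filling the hole with $S$ gives $C[S]$. The proper ancestors of the hole form the *spine*.

**Definition 2** *An edit operation relabels a node, deletes a node so that its children take its place, or inserts a node, which is the inverse of a deletion. Operations have positive costs which depend on the labels involved. The* **edit distance** *$d(F,G)$ is the least cost of transforming the forest $F$ into $G$. We put $d_j=\min(d,j+1)$.*

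After scaling we may assume that all costs are at least 1. We may also assume the triangle inequality for the costs, since operations on a node can be composed. Each $d_j$ takes finitely many values.

A *mapping* from $F$ to $G$ is a set of pairs of nodes whose opening and closing brackets, paired accordingly, form an increasing partial bijection of positions. Its *defects* are the unpaired nodes and the pairs with different labels. They are charged as deletions, insertions, and relabelings. By [14], $d(F,G)$ is the least cost of a mapping. We need two standard facts.

**(A)** *If $v$ is paired with $v'$ and all their children have partners, then the children of $v$ are paired with those of $v'$ in order. The same holds for the roots of two forests.*

Indeed, mappings preserve ancestry. If a child $w$ of $v$ were paired with a deeper descendant of $v'$, the child of $v'$ above that descendant would need a partner strictly between $v$ and $w$.

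**(B)** *$d(C[S],C[S'])=d(S,S')$.*

The inequality $\le$ is clear. Conversely, $C$ can be removed by repeatedly deleting two equally labeled leftmost roots, or two such rightmost roots. This never increases the distance. If one of these roots is paired with a third node, the other is unpaired, and by the triangle inequality it costs no more to leave the third node unpaired. In all other cases we just restrict the mapping.

## 3. Similarity preserving encoding of symbolic data

Can the distance of two codes tell whether the trees are similar, with resources that do not grow with the trees?

**Theorem 3** *For all $\Sigma$, $k$, edit costs, and $\theta\ge0$ there are numbers $m$ and $N$ with the following property. For every $T$ there are folding networks $\mathcal E,\mathcal E':\Sigma_k^*\to\mathbb R^m$ with at most $N$ neurons such that all trees $s,t$ of height at most $T$ satisfy*
$$\|\mathcal E(s)-\mathcal E'(t)\|<1\ \text{ if } d(s,t)\le\theta,\qquad \|\mathcal E(s)-\mathcal E'(t)\|>1\ \text{ if } d(s,t)>\theta .$$

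Hence similarity can be decided from codes which no recursive decoder of fixed size, in the sense of [6], can unpack. The matrix with entries $1-\|\mathcal E(s)-\mathcal E'(t)\|^2$ has rank at most $m+2$. So the *sign-rank* of the relation $d\le\theta$, the least rank of a real matrix with this sign pattern, is bounded independently of $T$.

For the proof fix an integer $r\ge\max(\theta,1)$. *Bounded* means bounded in terms of $\Sigma$, $k$, $r$, and the costs. We first show that certain word operations can be performed on codes. We then annotate the trees so that a bounded number of these operations yields $d_r$.

**Operations on codes.** Let $A$ be a finite alphabet containing all letters we use. A *representation* of dimension $n$ is a homomorphism $\rho:A^*\to GL_n(\mathbb R)$.

**Definition 4** *A partial function $f:(A^*)^p\to A^*$ is* **holistic** *if for every $n$ there are $n'$ and $D$ with the following property. For every representation $\rho$ of dimension $n$, finite subset $X$ of the domain, and $\eta>0$, there are a representation $\rho'$ of dimension $n'$ and a rational map $R$ of degree at most $D$ such that*
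$$\|R(\rho'(x_1),\dots,\rho'(x_p))-\rho(f(x_1,\dots,x_p))\|<\eta$$
*on $X$, with no denominator vanishing at these arguments.*

A *program* is a finite decision tree which works on words. It may branch on the first letter of a word or on its being empty, and it may form:

1. constant words, concatenations, and reversals;
2. the word $u^{-1}x$, if $u$ is a prefix of $x$;
3. the word $\varphi(x)$, for a fixed homomorphism $\varphi$ into the free group on $A$, if $\varphi(x)\in A^*$;
4. the longest common prefix $\mathrm{lcp}(x,y)$.

**Lemma 5** *Every function computed by a program is holistic.*

**Proof:** Consider first a composition $f(g_1,\dots,g_p)$ of holistic functions. Choose $\rho'$ and $R$ for $f$ on the finitely many values of $(g_1,\dots,g_p)$, with error $\eta/2$. Since $R$ is continuous at the corresponding matrices, it suffices to approximate each $\rho'(g_i)$ well enough. The direct sum of the representations which achieve this serves for the composition. Its dimension and the resulting degree depend only on $n$.

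Projections and the operations 1 and 2 are realized by constants, products, transposition, and inversion. For 3 take $\rho'=\rho\circ\varphi$.

For 4 put $\tau=\rho\oplus(1)$, choose distinct positive numbers $c_a$ for $a\in A$, and define
$$\rho'(a)=\begin{pmatrix}\varepsilon\tau(a)&c_aI\\0&I\end{pmatrix}.$$
For a word $x=a_1\cdots a_l$, the upper blocks of $\rho'(x)$ are $\varepsilon^{l}\tau(x)$ and
$$Z(x)=\sum_{i=1}^{l}\varepsilon^{i-1}c_{a_i}\tau(a_1\cdots a_{i-1}).$$
If $u=\mathrm{lcp}(x,y)$, the first $|u|$ terms of $Z(x)$ and $Z(y)$ agree. Therefore
$$Z(x)-Z(y)+\varepsilon^{|y|}\tau(y)=\varepsilon^{|u|}\big((c-c')\tau(u)+O(\varepsilon)\big).$$
Here $c$ belongs to the letter following $u$ in $x$, or is $0$ if $x=u$. Likewise $c'$ belongs to the letter following $u$ in $y$, or is $-1$ if $y=u$. In every case $c\ne c'$. So this matrix, divided by its last diagonal entry, tends to $\tau(u)$ as $\varepsilon\to0$.

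It remains to treat branching. The word $b=\mathrm{lcp}(x,a)$ has length 1 if $x$ begins with $a$, and length 0 otherwise. Lengths can be read from the *length representation*, which sends every letter to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. The expression $|b|\rho(y)+(1-|b|)\rho(z)$ shows that selecting one of two words according to $b$ is holistic. We evaluate both branches and select the result. The branch which is not taken is given a fixed argument from its domain, again by selection. Induction on the program completes the proof. □

A program can also cut a word at its first letter from a given set: it forms $\mathrm{lcp}(x,\varphi(x))$, where $\varphi$ changes exactly the letters of that set. By reversal it can cut at the last such letter.

**Replacing subtrees.** Call a mapping *cheap* if its cost is below $r+1$. It has at most $r$ defects, so paired positions differ by at most $2r$. Call a tree *large* if it has more than $2r$ nodes, and *small* otherwise. A node is large if its subtree is. A *fork* of a context is a spine node with a large child whose subtree does not contain the hole.

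**Definition 6** *The copies of a tree $S$ in forests $\alpha S\beta$ and $\alpha'S\beta'$ are* **synchronized** *if the lengths of $\alpha$ and $\alpha'$ differ by at most $2r$. Trees $S,S'$ are* **equivalent**, *written $S\approx S'$, if in every such situation*
$$d_r(\alpha S\beta,\alpha'S\beta')=d_r(\alpha S'\beta,\alpha'S'\beta').$$

This is an equivalence relation, and $S\approx S'$ implies $C[S]\approx C[S']$. The notion is taken from [4], where quantitative results related to the next lemma are proved. We give a direct proof of the form we need.

**Lemma 7** *(i) There are finitely many equivalence classes. (ii) If $C$ has at least $2r+1$ forks, then $C[S]\approx C[S']$ for all trees $S,S'$.*

**Proof:** Count positions from the beginnings of two synchronized copies. A cheap mapping then pairs positions which differ by at most $4r$. By symmetry, it suffices in both parts to turn a cheap mapping into one of no greater cost between the forests after the replacement.

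(i) We need only consider trees $S$ of word length above $8r$. For $0\le i,j\le4r$ let $S_{ij}$ be the forest obtained by deleting every node with a bracket among the first $i$ or last $j$ positions. The *signature* of $S$ records its first and last $4r$ brackets, which of these belong to a common node, and all numbers $d_r(S_{ij},S_{i'j'})$. There are finitely many signatures.

Let $S'$ have the signature of $S$, and take a cheap mapping from $\alpha S\beta$ to $\alpha'S\beta'$. Call a pair of nodes *inner* if both lie in the copies of $S$. Each bracket pair of any other node pair has a member to the left or to the right of its copy. Call it a left or right pair accordingly. Left pairs meet the copies only in their first $4r$ positions, and right pairs only in their last $4r$ positions. Choose $i,j\le4r$ minimal such that they meet the first copy only in its first $i$ and last $j$ positions. Choose $i',j'$ likewise for the second copy.

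Since the mapping is increasing, the brackets of inner pairs come after all left pairs and before all right pairs. Hence the inner pairs form a mapping from $S_{ij}$ to $S_{i'j'}$, and no node of these forests occurs in another pair. The deleted nodes of $S$ and $S'$ correspond to each other with equal labels. Those which have partners occupy the same positions, counted from the respective ends. So we may keep the other pairs and replace the inner ones by an optimal mapping from $S'_{ij}$ to $S'_{i'j'}$. By equality of the signatures the cost does not increase.

(ii) Take a cheap mapping from $F=\alpha C[S]\beta$ to $G=\alpha'C[S]\beta'$. For each fork $v$ choose a large subtree $H_v$ rooted at a child of $v$ and avoiding the hole. If $H_v$ is left of the hole, let $I_v$ be the interval of $F$ from the opening bracket of $v$ to the end of $H_v$. Otherwise let $I_v$ run from the beginning of $H_v$ to the closing bracket of $v$. These intervals are disjoint.

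An interval is *spoiled* if it contains an unpaired or relabeled bracket, or if an unpaired bracket of $G$ lies between the partners of two of its positions. Each defect spoils at most two intervals. Hence some $I_v$ is mapped onto an identical factor of $G$.

The image of $H_v$ is then shifted by at most $4r$ against the corresponding occurrence of $H_v$ in the second copy. Its word length exceeds $4r$, so the two overlap. Overlapping subtrees of equal size coincide. Thus the shift is zero, and $v$ is paired with its own copy. Their descendants are paired only among each other. After replacing $S$ by $S'$ we pair these descendants identically, at no cost. □

**Annotating trees.** Fix one representative of each class. For a large tree $S$ let $\bar S$ be its representative, and for a small tree let $\bar S=S$. An *anchor* is a large node without large children. In a tree from $\Sigma_k^*$, its subtree has at most $2rk+1$ nodes.

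**Definition 8** *Let $v$ be a large node other than the root. If its parent has label $a$ and its left and right sibling subtrees are $L_1,\dots,L_i$ and $R_1,\dots,R_j$, put*
$$\gamma(v)=a(\bar L_1\cdots\bar L_i\ \square\ \bar R_1\cdots\bar R_j).$$
*The* **annotation** *of a node $v$ consists of its label, of $\gamma(v)$ if this is defined, and of its subtree if $v$ is an anchor. The word $\hat t$ is the bracket word of $t\in\Sigma_k^*$ with annotations in place of labels.*

By Lemma 7(i), the contexts $\gamma(v)$ form a finite set $\Gamma$, and there are finitely many annotations. A node does not in general record the class of its own subtree. This omission allows the following stability property.

**Lemma 9** *If $d(s,t)<r+1$, the words $\hat s$ and $\hat t$ can be aligned with at most $2r$ unpaired letters and at most $K=2+32kr(r+1)$ substitutions.*

**Proof:** Take a cheap mapping and write $v'$ for the partner of $v$. Call a node $v$ of $s$ *clean* if it has an equally labeled partner and all children of $v$ and $v'$ have partners. At most $2r$ nodes are unclean. Let $Y$ consist of these nodes and their ancestors. By (A), the subtrees at $v$ and $v'$ are equal for $v\notin Y$.

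Fewer than $2r$ nodes have several children in $Y$; call them *branching*. The clean nodes of $Y$ which are not branching form at most $4r$ maximal vertical chains, since each chain ends directly above an unclean or branching node. Call the following nodes *exceptional*:

- the unclean and the branching nodes;
- the lowest $2r+2$ nodes of each chain;
- in each chain, the lowest $2r+1$ nodes which have a large child outside $Y$.

There are at most $16r(r+1)$ of them. We claim that the children of any other node $p$ have the same annotations as their partners.

This is clear for $p\notin Y$. Otherwise $p$ lies on a chain; let $w$ be its child in $Y$. By (A), the subtrees at $w$ and $w'$ have the form $C[S]$ and $C[S']$, where the spine of $C$ is the part of the chain below $p$. This spine has at least $2r+2$ nodes, so $w$ and $w'$ are large and are not anchors. Their labels, their parents' labels, and their sibling subtrees agree. Hence so do their annotations.

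Any other child $v$ of $p$ has the same subtree as $v'$, which settles the claim if $v$ is small. If $v$ is large, then $C$ has at least $2r+1$ forks, because $p$ is not exceptional. By Lemma 7(ii), the large trees $C[S]$ and $C[S']$ have the same representative. So $\gamma(v)=\gamma(v')$.

Thus only the root and the children of exceptional nodes cause substitutions, two each. □

**Computing the distance.** We first treat trees which consist of a few long paths. A *scheme* is a forest in which some nodes with exactly one child are distinct variables. Substituting a word $w=\gamma_1\cdots\gamma_l\in\Gamma^*$ for a variable above a subtree $S$ yields $w[S]=\gamma_1[\cdots\gamma_l[S]\cdots]$.

**Lemma 10** *For any two schemes and any integer $j\ge-1$, there is a program which takes the substituted words and computes $d_j(F,G)$ for the resulting forests $F,G$.*

**Proof:** We use induction on $j$, and for fixed $j$ on the total number $\nu$ of variables. If $j=-1$ or $\nu=0$, the value is constant. A program can test whether a word is shorter than a given constant. If so, it reads the word and writes it into the scheme, which lowers $\nu$. We may therefore assume at each stage that all words are as long as required. Moving a fixed number of initial letters into the scheme does not change $\nu$.

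Give roots depth 0. For every $h$, the distance $d(F,G)$ is the minimum of the following terms:

(a) $d(F-v,G)$ plus the cost of deleting $v$, and $d(F,G-v')$ plus the cost of inserting $v'$, for nodes $v,v'$ of depth at most $h$;

(b) if $F$ and $G$ have the same shape down to depth $h$, the cost of relabeling the nodes of depth less than $h$, plus the distances of corresponding subtrees rooted at depth $h$.

Each term is an upper bound. Conversely, an optimal mapping either leaves a node of depth at most $h$ unpaired or, by (A), has the form (b).

Move $h+1$ letters of every word into the schemes. Then all forests in (a) and (b) are given by schemes. For (a) it suffices to know $d_{j-1}$. In (b), pairs with fewer than $\nu$ variables are covered by induction. So the problem reduces to at most one pair of subtrees at depth $h$, namely a pair containing all variables.

Apply this reduction with $h$ larger than the heights of both original schemes. Each of the two remaining trees is constant or has the form $w[S]$, where $w$ is a suffix of one of the words and is again treated as a single variable. If one tree is constant, the other is so much larger that $d_j=j+1$. Otherwise the trees are $w[S]$ and $w'[S']$. By (B) we may remove $\mathrm{lcp}(w,w')$. We may again assume that the remaining words are long, and they begin with different letters.

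Now apply the reduction with $h=1$. If a pair containing all variables remains, the two first letters have equally many children and their holes are at the same place. They must then differ in the root label or in another child. So the other summands of (b) contribute at least 1, and it suffices to know $d_{j-1}$ of that pair. □

**Lemma 11** *There is a program which computes $d_r(s,t)$ from $\hat s$ and $\hat t$ for all $s,t\in\Sigma_k^*$.*

**Proof:** *Step 1: alignment.* We search for an alignment as in Lemma 9. Removing equal first letters from two words preserves the existence of such an alignment. Indeed, if one of them is paired with a later letter, the other is unpaired, and we leave the later letter unpaired instead.

So the program removes the longest common prefix, tries dropping the first letter of either word or of both, and repeats within the two budgets. This search has depth at most $2r+K$. If it fails, then $d_r=r+1$ by Lemma 9. Otherwise it yields
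$$\hat s=u_0\alpha_1u_1\cdots\alpha_qu_q,\qquad \hat t=u_0\beta_1u_1\cdots\beta_qu_q,$$
where $q\le2r+K$, the words $\alpha_i,\beta_i$ have at most one letter, and the two copies of each $u_i$ begin at most $2r$ positions apart. If one tree is small, both have bounded size and can be read completely. Assume that both are large.

*Step 2: reduction.* The *core* of $u_i$ is the part strictly between its first and last anchor brackets. It is empty if there are fewer than two such brackets. In each tree, *select* the anchors which have a bracket outside all cores. Their number is bounded. It is also positive, since the first anchor bracket of the tree lies in no core. The selected anchors and their ancestors form the *skeleton*.

A large subtree contains no selected anchor if and only if it lies within a core. One direction is immediate. For the other, the subtree contains an unselected anchor and hence meets a core. It cannot contain either bracket bounding this core, since these belong to selected anchors.

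Therefore the large subtrees hanging off the skeleton are exactly the maximal large subtrees within the cores. These depend only on the words $u_i$, so they form synchronized pairs in $s$ and $t$. Replace each pair by its representative, one after another. The offsets of the other pairs do not change. The resulting trees satisfy
$$d_r(\tilde s,\tilde t)=d_r(s,t).$$

*Step 3: description by schemes.* The program cannot perform these unboundedly many replacements one by one, but it can obtain their result from the annotations. By cutting the words $u_i$, it finds all anchor brackets outside the cores, together with the prefixes of $\hat s$ which precede them. For a selected anchor, it thus has the prefix ending with its opening bracket or the prefix ending just before its closing bracket.

Let $\varphi$ send the opening bracket of a node $v$ to $\gamma(v)$ and its closing bracket to $\gamma(v)^{-1}$. If $\gamma(v)$ is undefined, both are sent to the identity. Complete subtrees cancel under $\varphi$. So either prefix is mapped to
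$$\gamma(v_1)\cdots\gamma(v_l),$$
where $v_0,\dots,v_l$ is the path from the root to the anchor.

The letter $\gamma(v)$ shows which child $v$ is. Hence the longest common prefix of two such words describes the path to the lowest common ancestor. The program can thus cut the skeleton at its branching nodes into boundedly many paths. Along such a path, the letters $\gamma(v_i)$ are precisely the successive contexts in $\tilde s$. At a branching node, the next letters of the words give its label, the places of its skeleton children, and its other subtrees in $\tilde s$. Finally, the subtrees of the selected anchors are contained in their annotations.

So the program obtains $\tilde s$ as one of finitely many schemes, together with the words to be substituted. The same holds for $\tilde t$, and Lemma 10 applies. □

**Proof of Theorem 3:** By Lemma 11, some program outputs a word of length 1 if $d(s,t)\le\theta$, and the empty word otherwise. Apply Lemma 5 to the length representation, with $\eta=1/2$ and all pairs of trees of height at most $T$. We obtain a representation $\rho$ of bounded dimension and a rational function $P/Q$ of bounded degree in the entries of $\rho(\hat s)$ and $\rho(\hat t)$. It is above $1/2$ if $d(s,t)\le\theta$ and below $1/2$ otherwise.

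The polynomial $2PQ-Q^2$ is accordingly positive or negative. Collecting monomials, write it as $\langle U,V\rangle$, where $U$ is a polynomial map of $\rho(\hat s)$ and $V$ one of $\rho(\hat t)$. Both have bounded degree and dimension. Put
$$\mathbf u(s)=\Big(\kappa U,\ \frac{1-\kappa^2\|U\|^2}{\sqrt2},\ 0\Big),\qquad \mathbf v(t)=\Big(\kappa V,\ 0,\ \frac{1-\kappa^2\|V\|^2}{\sqrt2}\Big).$$
Then $\|\mathbf u(s)-\mathbf v(t)\|^2=1-2\kappa^2\langle U,V\rangle+O(\kappa^4)$. For small $\kappa>0$ these vectors satisfy the required inequalities.

We next compute them recursively. Let the *state* of a tree be the tree itself if it has at most $2rk+1$ nodes, and its root label and equivalence class otherwise. There are finitely many states. The state of a tree is determined by its root label and the states of its children.

Let $t^\circ$ be $\hat t$ without its outer brackets. For $t=a(t_1,\dots,t_k)$, this word is the concatenation of the words $t_i^\circ$ for $t_i\ne\perp$, each enclosed in brackets determined by $a$ and the states of $t_1,\dots,t_k$. Let $z(t)$ consist of the indicator vector of the state and the matrix $\rho(t^\circ)$, with $\perp^\circ$ empty. Summing over the finitely many cases expresses $z(t)$ as a polynomial of bounded degree in $a,z(t_1),\dots,z(t_k)$.

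The outer brackets of $\hat t$ depend only on the state, so $\mathbf u(t)$ and $\mathbf v(t)$ are polynomials of bounded degree in $z(t)$. For $\lambda>0$, the codes $(\mathbf u,\lambda z)$ and $(\mathbf v,\lambda z)$ are therefore encodings induced by polynomial maps of bounded degree and dimension. For small $\lambda$ they still satisfy the inequalities.

Finally, uniformly on compact sets,
$$\frac{\sigma(x_0+\delta x)+\sigma(x_0-\delta x)-2\sigma(x_0)}{\delta^2\sigma''(x_0)}\longrightarrow x^2\qquad(\delta\to0).$$
Products and the identity are linear combinations of squares of affine functions. So one fixed architecture approximates our polynomial maps arbitrarily well on compact sets. By induction on the height, the induced codes converge on the finitely many trees in question. The strict inequalities are preserved. □

## 4. Limits of similarity preserving encoding

For lists, matrix products and greedy alignment suffice, and no annotation is needed. Could trees likewise be handled by a linear recurrence which reads the plain bracket word? They cannot, even for the threshold 2.

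**Theorem 12** *Let $k\ge3$ and $|\Sigma|\ge3$, with unit costs. Let $\rho,\rho'$ be homomorphisms from bracket words to $m\times m$ matrices. Suppose that, for all trees with at most $4n+3$ nodes, a polynomial of degree $D\ge2$ in $\rho(s),\rho'(t)$ is positive if $d(s,t)\le2$ and negative otherwise. Then $n=O(m^2\log D)$.*

**Proof:** Take distinct labels $a,f,g$. Let $L_0$ be empty and let $L_1$ be a leaf $a$. For $e\in\{0,1\}$ define
$$B_e=a(a(L_e\,a(\square))),\qquad X_e=a(a(L_e\,a(\square\,f)\,g)),\qquad Y_e=a(a(L_e\,a(\square)\,f)\,g).$$
Let $S$ be a tree with all labels equal to $a$. We claim that $d(X_e[S],Y_e[S])\le2$ if and only if $e=0$.

The two trees have equal size and different shape. So distance at most 2 means that deleting one node from each makes them equal. Both $f$ and $g$ lie one level deeper in the first tree. Hence the node deleted there must be a proper ancestor of both, and the node deleted in the second tree an ancestor of neither. The first tree becomes $a(L_e\,a(S\,f)\,g)$. For $e=0$ we obtain this from the second tree by deleting the parent of $S$. For $e=1$ we cannot, since in the second tree the first child of the root still has $f$ below it. This proves the claim.

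For $b\in\{0,1\}^n$ consider $B_{b_1}[\cdots B_{b_n}[a]\cdots]$. Replace the $i$th context by $X_{b_i}$ or by $Y_{b_i}$. The resulting bracket words have the form $u_bp_i$ and $u_bq_i$, where $u_b$ does not depend on $i$, and $p_i,q_i$ do not depend on $b$. By (B) and the claim, their distance is at most 2 exactly if $b_i=0$.

We thus obtain $n$ polynomials of degree at most $D$ in the $l=2m^2$ entries of $\rho(u_b),\rho'(u_b)$ which realize all $2^n$ strict sign patterns. For $n\ge l$, Warren's theorem [15] bounds the number of such patterns by $(4\mathrm eDn/l)^l$. Hence $n/l=O(\log D)$. □

So Theorem 3 does not follow by treating a tree as a word: the nonlinear recursion along the tree supplies information which a linear recurrence cannot make accessible. It is also necessary to use two encoders and increasing precision.

**Theorem 13** *Let $|\Sigma|\ge2$, with unit costs and an integer threshold $\theta=r\ge1$. Suppose that arbitrary maps $\mathcal E,\mathcal E'$ into $\mathbb R^m$ satisfy the inequalities of Theorem 3 on lists of length $2rn$. If $\mathcal E=\mathcal E'$, then $n\le3^m$. If all pairs with $d>r$ have code distance at least $1+\delta$, where $\delta>0$, then $n\le(1+2/\delta)^m$.*

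**Proof:** Let $s_0$ have all labels equal to $a$. For $1\le i\le n$ obtain $s_i$ by changing $r$ consecutive labels to $b$, starting at position $2r(i-1)+1$. Then $d(s_i,s_0)\le r$. For distinct $i,j\ge1$, a mapping of cost at most $r$ cannot pair two nodes labeled $b$, since their depths differ by more than $r$. It would then have at least $2r$ defects. So $d(s_i,s_j)>r$.

The points $\mathcal E(s_1),\dots,\mathcal E(s_n)$ lie in the unit ball around $\mathcal E'(s_0)$. In the first case their mutual distances exceed 1. In the second case they are at least $\delta$, as comparison with $\mathcal E'(s_i)$ shows. Both bounds follow by comparing volumes. □

## 5. Conclusion

We have investigated whether the similarity of symbolic trees can be read from recursive codes. For every threshold on the tree edit distance, two folding networks of fixed size reduce this task exactly to a comparison of Euclidean distance. The exponential cost of decoding [6] therefore does not prevent the holistic use of reduced descriptions [7] for structural comparison. Linear recurrences on the bracket word do not suffice, nor does a single encoder or a fixed margin.

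The result concerns existence. Its constants are very large and have not been optimized, and they depend on the alphabet and the fan-out. It remains open whether these two dependences can be removed, how fast the dimension must grow with the threshold, and whether such encodings can be found by training.
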